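# Equilibrium Belief Networks: A Short Proof of Exact Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Poole and Crowley that iterative improvement on an equilibrium belief network finds the exact marginal of every represented set, provided all previous cliques are represented. The proof is the chain rule followed by a one-line induction. It covers arbitrary finite domains, query sets and initial tables, gives an explicit geometric rate, and invokes neither a fixed point theorem nor the convergence theorem for Markov chains. We also determine for which graphs the theorem survives a more generous reading of "represented".

Keywords: cyclic causal models, Markov chains, inference

## 1. Introduction

This paper explains why a factored algorithm for cyclic causal models can return exact marginals even though the joint distribution it maintains is wrong.

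A cyclic causal model can be understood as the equilibrium of a Markov chain that resamples the variables in a fixed order (Strotz and Wold, 1960; Poole and Crowley, 2013). Poole and Crowley (n.d.) compute with this equilibrium by repeatedly refitting a Bayesian network. Their main theorem, Proposition 4 of that manuscript, gives a condition on the graph under which the answers become exact. Their argument expands an update of the network's parameters, extracts a contraction constant, applies Banach's theorem, and then identifies the limit.

As a running example, take four shops $A$, $B$, $C$ and $D$ that each post a high or a low price every morning, in that order. Shop $A$ watches $B$, shop $B$ watches $C$, and $C$ and $D$ watch each other. The prices are correlated, but to predict any one of them we need the distribution of only one price from the day before. Errors in the correlations never reach these predictions.

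The general case works in the same way. The update is nonlinear in the parameters, but on represented marginals it is linear, and a single inequality gives both convergence and the value of the limit. The ingredients are classical, and are credited in Section 5.

## 2. Equilibrium Models and Iterative Improvement

We first recall the definitions of Poole and Crowley (n.d.). Variables are in upper case, values in lower case, and sets in bold. A distribution and its marginals share a symbol.

A **causal network** has finitely many variables with finite domains. Each variable $X$ has a set $\pi_X$ of other variables as parents, and a mechanism $P(X\mid do(\pi_X))$. Cycles are allowed. As in the original, all entries of the mechanisms are positive.

A **sample ordering** is a total order on the variables. It splits $\pi_X$ into the parents $\pi_X^-$ before $X$ and the parents $\pi_X^+$ after $X$. Resampling each variable in turn takes state $\mathbf{x}$ to state $\mathbf{x}'$ with probability

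$$K(\mathbf{x}'\mid\mathbf{x})=\prod_X P\big(\mathbf{x}'_X \mid do(\mathbf{x}'_{\pi_X^-},\,\mathbf{x}_{\pi_X^+})\big). \tag{1}$$

The distribution of the model is defined to be the stationary distribution $\mu$ of $K$. Let $\varepsilon>0$ be the smallest entry of $K$. All we use about $\mu$ is

$$\mu(\mathbf{x}')=\sum_{\mathbf{x}}K(\mathbf{x}'\mid\mathbf{x})\,\mu(\mathbf{x}),\qquad K(\mathbf{x}'\mid\mathbf{x})\ge\varepsilon\,\mu(\mathbf{x}'), \tag{2}$$

where the inequality holds because $\mu(\mathbf{x}')\le1$.

An **equilibrium belief network** (EBN) is a Bayesian network with two stages:

- Every variable $X$ has a **current node** $X^1$. Its parents are $Y^1$ for $Y\in\pi_X^-$ and $Y^0$ for $Y\in\pi_X^+$, and its table is the mechanism of $X$.
- Every variable $X$ that comes after one of its children in the sample ordering has a **previous node** $X^0$. We write $\mathbf{W}$ for the set of these variables. The parents of previous nodes are given by an arbitrary directed acyclic graph $H$ on $\mathbf{W}$, whose arcs point forward in a fixed **previous ordering**. We write $pa(X)$ for the parents of $X$ in $H$.

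The **iterative improvement algorithm** starts with any tables on the previous nodes. Let $q_t$ and $p_t$ be the distributions of the previous and the current nodes after $t$ iterations. The next iteration gives each $X^0$ the table $p_t(X\mid pa(X))$, so

$$q_{t+1}(\mathbf{w})=\prod_{X\in\mathbf{W}}p_t(\mathbf{w}_X\mid \mathbf{w}_{pa(X)}). \tag{3}$$

All the tables are computed from the same $p_t$, as in the map $T$ of Section 6.4 of the original. They are well defined because every state has probability at least $\varepsilon$ under $p_t$.

## 3. Analysis

**Example 1.** Suppose each shop posts a high price with probability $0.9$ if the latest price of the shop it watches is high, and with probability $0.4$ otherwise. Then $\mathbf{W}=\{B,C,D\}$. Let $H$ have no arcs. Writing $a$ for "$A$ is high", and so on, the algorithm gives

$$\begin{aligned}
p_{t+1}(a)&=0.4+0.5\,p_t(b), & p_{t+1}(b)&=0.4+0.5\,p_t(c),\\
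p_{t+1}(c)&=0.4+0.5\,p_t(d), & p_{t+1}(d)&=0.6+0.25\,p_t(d).
\end{aligned}$$

All four converge to the exact value $0.8$. The previous stage is nevertheless wrong in the limit: it gives $c\wedge d$ probability $0.64$, whereas $\mu(c\wedge d)=0.72$.

A **previous clique** is a subset of $\mathbf{W}$, possibly empty, whose members are pairwise adjacent in $H$.[^1] For a set $\mathbf{S}$ of variables, let $anc(\mathbf{S})$ be the set of $Y$ such that $Y^0$ is an ancestor in the EBN of $X^1$ for some $X\in\mathbf{S}$. The set $\mathbf{S}$ is **represented** if $anc(\mathbf{S})$ is a previous clique.

[^1]: The original formula for a clique has the inequality in the previous ordering reversed, relative to that paper's convention that parents come first. We follow the convention.

### 3.1. Convergence Proof

The following is the theorem of Poole and Crowley, with an explicit rate.

**Proposition 1.** *Suppose every previous clique is represented, and let $\delta_t=(1-\varepsilon)^t$. For any initial tables, any $t\ge0$, and any assignment $\mathbf{s}$ to a represented set $\mathbf{S}$,*

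$$p_t(\mathbf{s})\ge(1-\delta_t)\,\mu(\mathbf{s}). \tag{4}$$

*Consequently $|p_t(E)-\mu(E)|\le\delta_t$ for every event $E$ on $\mathbf{S}$, and the computed marginal of $\mathbf{S}$ converges geometrically to the exact one.*

*Proof.* Let $\mathbf{S}$ be represented, and list $\mathbf{Y}=anc(\mathbf{S})$ as $Y_1,\dots,Y_k$ in the previous ordering. Sum out, children first, every node that is neither a current node of $\mathbf{S}$ nor an ancestor of one. Each table removed sums to 1, and the remaining tables mention no previous node outside $\mathbf{Y}$. In particular $K(\mathbf{s}\mid\mathbf{x})$ depends only on the restriction $\mathbf{y}$ of $\mathbf{x}$ to $\mathbf{Y}$, and we write it as $K(\mathbf{s}\mid\mathbf{y})$.

The set $\mathbf{Y}$ is a clique and contains the $H$-parents of its members, so $pa(Y_j)=\{Y_1,\dots,Y_{j-1}\}$. By (3) and the chain rule,

$$p_{t+1}(\mathbf{s})=\sum_{\mathbf{y}}K(\mathbf{s}\mid\mathbf{y})\prod_{j=1}^k p_t(y_j\mid y_1,\dots,y_{j-1})=\sum_{\mathbf{y}}K(\mathbf{s}\mid\mathbf{y})\,p_t(\mathbf{y}). \tag{5}$$

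Summing (2) over the states $\mathbf{x}'$ that agree with $\mathbf{s}$ gives

$$\mu(\mathbf{s})=\sum_{\mathbf{y}}K(\mathbf{s}\mid\mathbf{y})\,\mu(\mathbf{y}),\qquad K(\mathbf{s}\mid\mathbf{y})\ge\varepsilon\,\mu(\mathbf{s}). \tag{6}$$

We prove (4) by induction on $t$, for all represented sets together. It is trivial for $t=0$. Suppose it holds for $t$. The clique $\mathbf{Y}$ is represented by hypothesis, so the bracketed terms below are non-negative, and they sum to $\delta_t$. Hence

$$p_{t+1}(\mathbf{s})-(1-\delta_t)\mu(\mathbf{s})=\sum_{\mathbf{y}}K(\mathbf{s}\mid\mathbf{y})\big[p_t(\mathbf{y})-(1-\delta_t)\mu(\mathbf{y})\big]\ \ge\ \varepsilon\,\delta_t\,\mu(\mathbf{s}),$$

which is (4) for $t+1$. Finally, summing (4) over $E$ and over its complement gives $|p_t(E)-\mu(E)|\le\delta_t$. □

This completes the proof of the theorem. Note that for a single query $\mathbf{S}$ the induction only visits $anc(\mathbf{S})$, $anc(anc(\mathbf{S}))$, and so on. It is enough that these sets are cliques.

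### 3.2. Interventions

An intervention replaces some mechanisms by point masses, which puts zeros in $K$. The same proof applies with $\varepsilon$ the smallest *non-zero* entry of $K$. Indeed, $K(\mathbf{x}'\mid\mathbf{x})=0$ exactly when $\mathbf{x}'$ contradicts the intervention, and then $\mu(\mathbf{x}')=0$, so (2) still holds.

Table rows that condition on an event of probability zero may be filled with any distribution. The chain rule in (5) is unaffected: if $j$ is the first index with $p_t(y_1,\dots,y_j)=0$, then the $j$th factor is well defined and equals zero.

### 3.3. Convergence of the Parameters

Poole and Crowley also assert that the parameters converge to a unique fixed point. In their argument this comes before exactness. Here it is a consequence.

**Proposition 2.** *If the mechanisms are positive and every previous clique is represented, the update has a unique fixed point, and the tables converge to it geometrically from any start.*

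*Proof.* Let $Y\in anc(\mathbf{W})$, say $Y\in anc(\{X\})$ with $X\in\mathbf{W}$. Since $\{X\}$ is a clique, so is $anc(\{X\})$, which is therefore represented. It contains $Y$ and $pa(Y)$. All marginal probabilities of $p_t$ are at least $\varepsilon$, so by Proposition 1 the table of $Y^0$ converges geometrically to $\mu(Y\mid pa(Y))$.

The marginal of $p_t$ on $\mathbf{W}$ is a fixed polynomial in the tables of $anc(\mathbf{W})$. Every table at time $t+1$ is a conditional of this marginal, with denominators at least $\varepsilon$. So all the tables converge geometrically, to limits that do not depend on the start. The update is continuous, so the limit is a fixed point. Starting the algorithm at any fixed point shows that there is no other. □

## 4. Dependence on the Meaning of "Ancestor"

We took ancestors in the whole EBN, as the original definition is worded. Example 6 of Poole and Crowley (n.d.), in which the previous nodes form a path, suggests a more generous reading that ignores the arcs of $H$. In this section we settle that version too.

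Let $inp(\mathbf{S})$ be defined like $anc(\mathbf{S})$, but with the arcs of $H$ deleted. Call $\mathbf{S}$ **weakly represented** if $inp(\mathbf{S})$ is a previous clique. The graph $H$ is **perfect** if every $pa(X)$ is a clique. Graphs without arcs, directed paths and complete acyclic graphs are all perfect.

**Proposition 3.** *If $H$ is perfect, Proposition 1 holds with "weakly represented" in place of "represented" throughout.*

*Proof.* We first show that $q_{t+1}$ and $p_t$ agree on every clique. This is trivial for the empty clique. Otherwise use induction on the last member $X$ of the clique in the previous ordering. The two distributions agree on the earlier clique $pa(X)$, and by (3) they have the same conditional for $X$ given $pa(X)$. So they agree on $\{X\}\cup pa(X)$, which contains the given clique.

Now let $\mathbf{S}$ be weakly represented and $\mathbf{Y}=inp(\mathbf{S})$. Summing out current nodes as before shows that $K(\mathbf{s}\mid\mathbf{x})$ depends only on $\mathbf{y}$. This gives (6), and since $q_{t+1}(\mathbf{y})=p_t(\mathbf{y})$ it also gives $p_{t+1}(\mathbf{s})=\sum_{\mathbf{y}}K(\mathbf{s}\mid\mathbf{y})\,p_t(\mathbf{y})$. The induction on $t$ is unchanged. □

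Here too the tables converge geometrically, because each $\{X\}\cup pa(X)$ is a clique and so is weakly represented. The next result shows that the condition on $H$ cannot be relaxed.

**Proposition 4.** *For every directed acyclic graph $H$ that is not perfect, there is an EBN with positive mechanisms and previous graph $H$ in which every previous clique is weakly represented, but the algorithm converges to the wrong marginal for a weakly represented variable.*

*Proof.* Let $\mathbf{W}$ be the nodes of $H$, and choose a node $C$ with non-adjacent parents $A$ and $B$. Take Boolean variables $X$ and $X'$ for each $X\in\mathbf{W}$, with these mechanisms:

- $B$ equals $A$ with probability $3/4$.
- $C$ is true with probability $3/4$ if $A=B$, and with probability $1/4$ otherwise.
- All other members of $\mathbf{W}$, including $A$, are fair coins without parents.
- Each $X'$ equals $X$ with probability $3/4$.

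Sample the primed variables first, then $A$, $B$, $C$, and then the rest. The previous nodes are exactly $\mathbf{W}$. Every $\mathbf{S}\subseteq\mathbf{W}$ has $inp(\mathbf{S})=\emptyset$, so all previous cliques are weakly represented, and every $p_t$ agrees with $\mu$ on $\mathbf{W}$. The variable $C'$ is weakly represented, since $inp(\{C'\})=\{C\}$.

In equilibrium $A=B$ with probability $3/4$, so $\mu(C{=}true)=5/8$ and $\mu(C'{=}true)=9/16$.

Neither $pa(A)$ nor $pa(B)$ meets $\{A,B,C\}$. Hence for $t\ge1$ the tables of $A^0$ and $B^0$ are constantly $1/2$, and these two nodes are independent fair coins under $q_t$. The table of $C^0$ is the mechanism of $C$. Thus $q_t(C{=}true)=1/2$, and $p_t(C'{=}true)=1/2\neq 9/16$ for all $t\ge1$. □

## 5. Relation to Earlier Work

### 5.1. The Fixed Point Argument

The only earlier proof of the theorem known to us is the sketch in Section 6.4 of Poole and Crowley (n.d.). We keep its step of pruning non-ancestors. Its contraction calculation treats a single binary query variable, excludes certain configurations of ancestors, and is conditional on a constant being less than 1.

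Equation (5) makes that calculation unnecessary. Comparing $p_t$ directly with $\mu$ then removes the metric on parameters, the appeal to Banach's theorem and the separate identification of the limit. None of the three restrictions remains.

### 5.2. Monitoring and Prediction in Dynamic Bayesian Networks

Boyen and Koller (1998) alternate transitions with projections, and bound the accumulated error through a contraction in relative entropy. They allow each projection to introduce error. On the marginals needed in (5), it introduces none.

The closest idea is due to Pfeffer (2001). He calls a family of sets covering the variables *self-sufficient* if their marginals at one time determine their marginals at the next, and observes that these marginals can be propagated exactly. Equation (5) is a statement of this kind for the represented sets. His procedure stores the marginals themselves. To deduce Proposition 1 from it, one would still need (5) to show that refitting the network preserves them, followed by his induction and a proof that the chain converges. Our single induction does the work of the last two steps.

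### 5.3. Classical Ingredients

Splitting off a multiple of $\mu$ at each step is the minorization argument associated with Doeblin (1938); Levin et al. (2009, Theorem 4.9) give a textbook form. We apply it to a family of marginals, with the set of variables changing from step to step.

That a perfect graph preserves clique marginals belongs to the theory of decomposable models (Dawid and Lauritzen, 1993). Spiegler (2020) uses the preservation of marginals on ancestral cliques, and the distortion caused by non-adjacent parents, to study agents who fit the wrong causal graph. Proposition 4 transfers this distortion to EBNs.

## 6. Conclusion

Iterative improvement is exact on represented sets because the tables of their previous ancestors multiply back to the marginal from which they were computed. After that observation, convergence takes one inequality. If ancestors are counted without the arcs among previous nodes, the same argument works for perfect graphs, and the theorem fails for every other graph.

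The bound $(1-\varepsilon)^t$ was chosen for simplicity. Since $\varepsilon$ can be exponentially small in the number of variables, the bound may greatly overestimate the number of iterations needed.

## References

Boyen, X., Koller, D., 1998. Tractable inference for complex stochastic processes. In: Fourteenth Conference on Uncertainty in Artificial Intelligence. pp. 33–42. arXiv:1301.7362.

Dawid, A. P., Lauritzen, S. L., 1993. Hyper Markov laws in the statistical analysis of decomposable graphical models. Annals of Statistics 21, 1272–1317.

Doeblin, W., 1938. Exposé de la théorie des chaînes simples constantes de Markoff à un nombre fini d'états. Revue Mathématique de l'Union Interbalkanique 2, 77–105.

Levin, D. A., Peres, Y., Wilmer, E. L., 2009. Markov Chains and Mixing Times. American Mathematical Society.

Pfeffer, A., 2001. Sufficiency, separability and temporal probabilistic models. In: Seventeenth Conference on Uncertainty in Artificial Intelligence. arXiv:1301.2301.

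Poole, D., Crowley, M., n.d. Cyclic causal models: Markov chain equilibrium semantics and factored inference. Manuscript, University of British Columbia.

Poole, D., Crowley, M., 2013. Cyclic causal models with discrete variables: Markov chain equilibrium semantics and sample ordering. In: Twenty-Third International Joint Conference on Artificial Intelligence.

Spiegler, R., 2020. Can agents with causal misperceptions be systematically fooled? Journal of the European Economic Association 18 (2), 583–617.

Strotz, R. H., Wold, H. O. A., 1960. Recursive vs. nonrecursive systems: An attempt at synthesis. Econometrica 28 (2), 417–427.
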